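# Sharp sampling conditions and iteration bounds for sampling-based methods for multistage stochastic linear programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the DOASA class of algorithms, which includes SDDP and CUPPS, on multistage linear programs with finitely many stagewise independent right-hand sides and non-empty bounded stage problems. The two sampling properties of Philpott and Guan do not in general ensure convergence. We replace them by three conditions, each necessary and sufficient for a form of almost sure finite convergence. The weakest applies to solvers that break ties consistently and return extreme-point duals, and the other two apply to arbitrary exact solvers. When the sampling probabilities are bounded below, we bound the expected number of iterations that are not exactly optimal in terms of the polyhedral structure of the value functions. For uniformly sampled SDDP and CUPPS this bound is sharp to within a factor of 16. For single-reservoir problems with random inflows and losses, $T$ stages, $q\ge2$ outcomes and at most $M$ cost breakpoints per stage, the expected number for uniformly sampled SDDP is $\Theta(MTq^{T-1})$ in the worst case over problems and solvers.

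## 1 Introduction

Multistage stochastic linear programs are often solved by approximating their future cost functions from below with cuts. The stochastic dual dynamic programming (SDDP) method of Pereira and Pinto [9] simulates the current policy along a sampled scenario, and computes cuts at the states it visits. The CUPPS method of Chen and Powell [1] also samples when it computes a cut, and uses stored dual solutions for the outcomes that it skips.

Following Linowsky and Philpott [8], Philpott and Guan [10] placed these methods in a class called DOASA. Their main theorem asserts almost sure finite convergence whenever every scenario occurs infinitely often in the forward pass and every outcome occurs infinitely often in the backward pass. Almost sure convergence has since been studied for sample average approximations [12], convex problems [4], risk-averse problems [5] and binary states [15]; see the review [3]. Iteration bounds for an accuracy $\varepsilon>0$ are given in [2], [6], [14] and, most recently, by Leclère [7]. For continuous states these bounds diverge as $\varepsilon\to0$.

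This paper determines which sampling schemes give exact convergence, and how many iterations it takes. An iteration *tests* a node $m$ of the scenario tree if its forward pass reaches the parent of $m$ and its backward pass solves the problem at $m$. Let $\gamma_k(m)$ be the probability that iteration $k$ tests $m$, given the past. Consider the conditions
$$\min_m\sum_k\gamma_k(m)=\infty,\qquad \sum_k\min_m\gamma_k(m)=\infty,\qquad \liminf_k\min_m\gamma_k(m)>0,$$
each required almost surely. Under the assumptions of Section 2, Theorem 8 shows the following.

- The first condition is necessary and sufficient for finite convergence with all solvers that break ties consistently and return extreme-point duals. The hypotheses of [10] do not imply it, so the theorem of [10] needs correction when the backward pass is sampled.
- The second is necessary and sufficient for every solver to reach the optimal value and an optimal policy in finite time.
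- The third is necessary and sufficient for every solver to produce only optimal policies from some iteration onwards.

Theorem 4 adds a bound on the number of iterations that are not exactly optimal, independent of the solver. For uniformly sampled SDDP and CUPPS it is sharp up to an absolute constant (Corollary 7). For a single reservoir it is nearly linear in the number of scenarios (Theorem 9), whereas the count of extreme points in [10] is doubly exponential in the number of stages.

Section 2 defines the problems and algorithms. Section 3 reviews the earlier argument and proves our results. Section 4 applies the three conditions to familiar sampling schemes and discusses the hypotheses.

## 2 Multistage Benders decomposition

We use the setting of [10], except that the matrix multiplying the previous decision may be random. There are $T\ge2$ stages, and we assume the following.

**(A1)** The costs $c_t$ and the matrices $A_t$ are deterministic, and $A_t$ has full row rank.

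**(A2)** Stage $t\ge2$ has outcomes $i=1,\dots,q_t$ with probabilities $p_{ti}>0$. After decision $x$ at stage $t-1$, outcome $i$ gives the right-hand side $r_{ti}(x)=b_{ti}-B_{ti}x$.

**(A3)** The outcomes at different stages are independent.

**(A4)** The set $X_1=\{x\ge0:A_1x=b_1\}$ is non-empty and bounded. So is $\{x\ge0:A_tx=r\}$ for every $r\in R_t$, where $R_t=\bigcup_i r_{ti}(X_{t-1})$ and $X_t=\{x\ge0:A_tx\in R_t\}$.

Put $\mathcal Q_{T+1}=0$ and
$$V_t(r)=\min\{c_t^\top x+\mathcal Q_{t+1}(x):A_tx=r,\ x\ge0\},\qquad \mathcal Q_t(x)=\sum_i p_{ti}V_t(r_{ti}(x)).$$
These are polyhedral convex functions, finite on $R_t$ and $X_{t-1}$ respectively. The optimal value of the problem is $Q_1=V_1(b_1)$.

For each $t=2,\dots,T$ the algorithm stores two finite sets.

- The *cuts* are affine minorants of $\mathcal Q_t$, with maximum $\Theta_t$. One initial cut is given with the problem, for example $0$ when costs are non-negative. We put $\Theta_{T+1}=0$.
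- The *pool* consists of affine minorants of $V_t$, with maximum $W_t$. It starts empty, with $W_t=-\infty$.

The approximate problem is
$$[AP_t(r)]\qquad C_t(r)=\min\{c_t^\top x+\Theta_{t+1}(x):A_tx=r,\ x\ge0\},$$
written as a linear program with one constraint for each distinct cut. The objective value of an optimal dual solution, regarded as a function of the right-hand side, is an affine function $d$ with
$$d\le C_t\le V_t,\qquad d(r)=C_t(r).\tag{1}$$

Iteration $k$ uses a sample $S_k$. This consists of forward outcomes $i_2^k,\dots,i_{T-1}^k$ and subsets $\Omega_t^k\subseteq\{1,\dots,q_t\}$ for $t=2,\dots,T$.

**DOASA**

**Step 1: (Forward pass)** Solve the approximate problems along the forward outcomes to obtain $x_1^k,\dots,x_{T-1}^k$.

**Step 2: (Cut generation)** Treat the stages $t=2,\dots,T$ in some fixed order. For each $i\in\Omega_t^k$, solve $[AP_t(r_{ti}(x_{t-1}^k))]$ and add the function $d$ of (1) to the pool. If the pool is non-empty, choose for every $i=1,\dots,q_t$ a member $d_i$ that is largest at $r_{ti}(x_{t-1}^k)$, and add the cut $\sum_ip_{ti}\,d_i(r_{ti}(\cdot))$.

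**Step 3:** Increase $k$ and return to Step 1.

In SDDP the backward pass is *full*, meaning that $\Omega_t^k$ contains every outcome. In CUPPS, $\Omega_t^k=\{i_t^k\}$, with one further draw $i_T^k$. We call either method *uniformly sampled* if all its draws are independent and uniform. A superscript $k$ on $\Theta_t$, $W_t$ or $C_t$ refers to the start of iteration $k$. Thus $C_1^k=C_1^k(b_1)$ is a non-decreasing lower bound on $Q_1$.

A *node* at stage $t$ is a history $(i_2,\dots,i_t)$, and the root is the empty history. There are $N_t=q_2\cdots q_t$ nodes at stage $t$, with $N_1=1$. Let $\mathcal N$ be the set of nodes other than the root, and let $p(m)$ be the probability of node $m$.

A *solver* is any rule that chooses among optimal solutions, and among tied members of the pool, using what has been sampled so far. Its forward choice at stage $t$ may depend on $S_1,\dots,S_{k-1}$ and $i_2^k,\dots,i_t^k$. Hence $S_1,\dots,S_{k-1}$ determine a *policy* $x^k$, which has a right-hand side $r_n^k$ and a decision $x_n^k$ at every node $n$. At stage $T$ we take a fixed optimal solution for each right-hand side. A solver is *regular* if it has two further properties.

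**(R1)** $x^{k+1}=x^k$ whenever iteration $k$ produces no new cut.

**(R2)** All its dual solutions are extreme points.

A node $n$ at stage $t$ is *exact* at iteration $k$ if $\Theta_{t+1}^k(x_n^k)=\mathcal Q_{t+1}(x_n^k)$. In that case
$$V_t(r_n^k)\ge C_t^k(r_n^k)=c_t^\top x_n^k+\mathcal Q_{t+1}(x_n^k)\ge V_t(r_n^k),\tag{2}$$
so equality holds throughout. The iteration is *exact* if all nodes are exact. By (2), an exact iteration has an optimal policy and $C_1^k=Q_1$. We write $U$ for the total number of inexact iterations.

Our bounds use the following measure of a polyhedral convex function $f$. A *cell* of $f$ is a relatively open convex set on which $f$ is finite and affine. For $S\subseteq\operatorname{dom}f$, let $\kappa(f,S)$ be the least number of cells that cover $S$. This number is finite, because in any finite description of $f$ the points with the same maximizing pieces and the same active constraints form a cell. Put
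$$\varphi_t=\kappa(V_t,R_t),\qquad \psi_t=\kappa(\mathcal Q_t,X_{t-1}),\qquad \Phi=\sum_{t=2}^T(\varphi_t+\psi_t).$$
These numbers depend only on the problem. The next lemma rests on a standard property of faces of convex sets [11, Section 18].

**Lemma 1** *Let $f_1\le f_2\le\cdots$ be maxima of finite sets of affine minorants of $f$, and let $z_k\in S$. Then $f_k(z_k)<f(z_k)=f_{k+1}(z_k)$ for at most $\kappa(f,S)$ indices $k$.*

**Proof.** Fix a smallest cover of $S$ by cells. Let $k$ be such an index and let $F$ be a cell of the cover containing $z_k$. Some affine $\ell\le f_{k+1}$ agrees with $f$ at $z_k$. On $F$ the function $f-\ell$ is affine and non-negative, and it vanishes at a relative interior point. It therefore vanishes on $F$. So $f_l=f$ on $F$ for all $l>k$, and no later such index has its point in $F$. ∎

For regular solvers we also use the finiteness argument of [10, Lemma 1].

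**Lemma 2** *Under (R2), the cuts and pools change only finitely often in every run.*

**Proof.** Use backward induction on $t$, starting from $\Theta_{T+1}=0$. If the cuts at stage $t+1$ change finitely often, then finitely many dual feasible regions occur at stage $t$. Each has finitely many extreme points, so the pool at stage $t$ takes finitely many members. Each new cut at stage $t$ is determined by $q_t$ members of this pool. ∎

A *sampling scheme* is any probability law for the sequence $(S_k)$, given $T$ and $q_2,\dots,q_T$. No independence is assumed. Let $\mathcal F_k=\sigma(S_1,\dots,S_k)$. Iteration $k$ *reaches* a node $n$ at stage $t-1$ if its forward outcomes begin with $n$. It *tests* the child $(n,i)$ if in addition $i\in\Omega_t^k$. Put
$$\gamma_k(m)=\Pr[\text{iteration }k\text{ tests }m\mid\mathcal F_{k-1}],\qquad \gamma_k=\min_{m\in\mathcal N}\gamma_k(m).$$

**Joint Sampling Property (JSP):** With probability 1, $\sum_k\gamma_k(m)=\infty$ for every $m\in\mathcal N$.

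**Divergent Sampling Property (DSP):** With probability 1, $\sum_k\gamma_k=\infty$.

**Persistent Sampling Property (PSP):** With probability 1, $\liminf_k\gamma_k>0$.

Clearly PSP implies DSP, and DSP implies JSP. We use Lévy's extension of the Borel–Cantelli lemma [13, Theorem 12.15]: for events $E_k\in\mathcal F_k$, almost surely, infinitely many $E_k$ occur if and only if $\sum_k\Pr[E_k\mid\mathcal F_{k-1}]=\infty$. So JSP says that every node is tested infinitely often with probability 1.

## 3 Convergence of DOASA algorithms

### 3.1 Previous results

Theorem 5 of [10] assumes extreme-point duals and two almost sure properties. The first, FPSP, is that every forward scenario occurs infinitely often. The second, BPSP, is that every outcome belongs to $\Omega_t^k$ infinitely often. The proof also uses (R1) when it passes from a stationary set of cuts to a stationary policy.

For full backward passes, FPSP is the same as JSP. For sampled backward passes there is a gap. The proof needs each outcome to be examined at each state of the limiting policy, while BPSP only ensures that it is examined at some state. Remark 3.2 shows that the conclusion can then fail.

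Our upper bound follows exactness backwards through the stages. This is the zero-error form of the saturation argument of Lan [6], and related arguments for finite state spaces appear in [14] and [15]. Leclère [7] bounds the number of iterations with a large gap by comparing expected progress with a bounded potential, and we count inexact iterations in the same spirit. Here progress is counted on the cells of the true value functions, so neither a tolerance nor a finite state space is needed. We also count progress in the pool separately, because a cut from a sampled backward pass need not be tight at its trial point.

### 3.2 The number of inexact iterations

**Lemma 3** *If iteration $k$ is inexact, then one of the following holds for some $t\in\{2,\dots,T\}$.*

*(i) There is a node $m$ at stage $t$ with $W_t^k(r_m^k)<V_t(r_m^k)$, and if iteration $k$ tests $m$ then $W_t^{k+1}(r_m^k)=V_t(r_m^k)$.*

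*(ii) There is a node $n$ at stage $t-1$ with $\Theta_t^k(x_n^k)<\mathcal Q_t(x_n^k)$, and if iteration $k$ reaches $n$ then $\Theta_t^{k+1}(x_n^k)=\mathcal Q_t(x_n^k)$.*

*The case, stage and node can be chosen as functions of the policy $x^k$ and of the cuts and pools at the start of the iteration.*

**Proof.** Fix an ordering of the nodes. Let $n$ be the first inexact node at the latest stage that has one, say $t-1$. Nodes at stage $T$ are always exact, so $t\le T$. Every child $m$ of $n$ is exact, so $C_t^k(r_m^k)=V_t(r_m^k)$ by (2). This equality persists as cuts are added, since $C_t$ increases and never exceeds $V_t$.

Suppose that some child has $W_t^k(r_m^k)<V_t(r_m^k)$, and take the first such child $m$. By (1), testing $m$ adds to the pool a function equal to $V_t$ at $r_m^k$. This is case (i).

Otherwise $W_t^k(r_m^k)=V_t(r_m^k)$ for every child. If $n$ is reached, the new cut has value $\sum_ip_{ti}V_t(r_{ti}(x_n^k))=\mathcal Q_t(x_n^k)$ at $x_n^k$, whatever $\Omega_t^k$ is. This is case (ii). ∎

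**Theorem 4** *Under (A1)–(A4), for every sampling scheme and every solver,*
$$\mathbb E\sum_{k\ \mathrm{inexact}}\gamma_k\le\Phi.\tag{3}$$
*Suppose further that, conditionally on the past, every iteration tests each node at stage $t$ with probability at least $\tau_t>0$, and reaches each node at stage $t-1$ with probability at least $\sigma_t\ge\tau_t$. Put $\tau=\min_t\tau_t$ and*
$$\Lambda=\sum_{t=2}^T\Big(\frac{\varphi_t}{\tau_t}+\frac{\psi_t}{\sigma_t}\Big).$$
*Then $\mathbb E\,U\le\Lambda$, and for $0<\delta<1$,*
$$\Pr\big[U>2\Lambda+2\tau^{-1}\ln(1/\delta)\big]\le\delta.$$

**Proof.** Let $I_k$ be the indicator that iteration $k$ is inexact. Both $I_k$ and the choices in Lemma 3 are $\mathcal F_{k-1}$-measurable. Let $Y_k=1$ if iteration $k$ is inexact and the chosen node is tested in case (i), or reached in case (ii). Otherwise let $Y_k=0$.

Apply Lemma 1 to $(W_t^k)_k$ and to $(\Theta_t^k)_k$. In every run, at most $\varphi_t$ iterations have $Y_k=1$ in case (i) at stage $t$, and at most $\psi_t$ have $Y_k=1$ in case (ii) at stage $t$. Hence $\sum_kY_k\le\Phi$. A node is reached whenever one of its children is tested, so $\mathbb E[Y_k\mid\mathcal F_{k-1}]\ge\gamma_kI_k$. Taking expectations and summing gives (3).

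For the second part, put $Z_k=\tau Y_k/\tau_t$ in case (i), $Z_k=\tau Y_k/\sigma_t$ in case (ii), and $Z_k=0$ for exact iterations. Then
$$0\le Z_k\le1,\qquad \mathbb E[Z_k\mid\mathcal F_{k-1}]\ge\tau I_k,\qquad \sum_kZ_k\le\tau\Lambda.$$
This gives $\mathbb E\,U\le\Lambda$. Since $2^{-z}\le1-z/2$ on $[0,1]$, we also have $\mathbb E[2^{-Z_k}\mid\mathcal F_{k-1}]\le e^{-\tau I_k/2}$. Thus $\prod_{l\le k}e^{\tau I_l/2}2^{-Z_l}$ is a supermartingale starting at 1. Monotone convergence gives $\mathbb E\,e^{\tau U/2}\le2^{\tau\Lambda}\le e^{\tau\Lambda}$, and Markov's inequality completes the proof. ∎

For uniformly sampled SDDP we take $\tau_t=\sigma_t=1/N_{t-1}$. For uniformly sampled CUPPS we take $\tau_t=1/N_t$ and $\sigma_t=1/N_{t-1}$.

**Remark 3.1:** For every solver, one of the first $U+1$ iterations is exact, and the lower bound equals $Q_1$ from then on. If the solver always returns the lexicographically least optimal decision, the policy is also constant from then on. Indeed, adding cuts leaves the objective value of the decision at an exact node unchanged and cannot lower any other value. Working down from the root, each optimal set can only shrink and retains its least element.

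### 3.3 Problems on which progress is slow

A *penalty problem* has no real decisions after stage 1. It chooses $z_1$ from a polytope in the non-negative orthant, at a linear cost. The state then moves by $z_t=z_{t-1}+\xi_{ti}$, where $\xi_{ti}\ge0$. Stage $t\ge2$ costs
$$h_t(z_t)=\max\{0,\ \ell_j(z_t):j\in J_t\},$$
for a finite family of affine *penalties* $\ell_j$. As a linear program, stage $t$ minimizes $v$ subject to
$$z_t=z_{t-1}+\xi_{ti},\qquad v-w_j=\ell_j(z_t)\ \ (j\in J_t),\qquad v+u=1,\qquad z_t,v,w,u\ge0.$$
In our examples every penalty is less than 1 at all reachable states. So (A1)–(A4) hold, with deterministic $B_{ti}$. We take equally likely outcomes and zero initial cuts. All cuts then depend only on $z$, and $\Theta_t\ge0$.

A penalty $j\in J_t$ becomes *exposed* when Step 2 solves a stage $t$ problem at a state with $\ell_j(z_t)=h_t(z_t)$.

**Lemma 5** *At any time, let $h_t'$ be $h_t$ with the unexposed penalties omitted. Then $\Theta_2(z_1)\le\mathbb E\sum_{t\ge2}h_t'(z_t)$ for every feasible $z_1$.*

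**Proof.** Form a reduced problem by deleting the row and the variable $w_j$ of each unexposed penalty. Every linear program solved so far in Step 2 has the optimal solution $v=h_t(z_t)$, with $w_j>0$ for all unexposed $j$. By complementary slackness the multipliers of those rows are zero. The remaining multipliers are dual feasible for the reduced stage problem with the same cuts, and they define the same function $d$.

By induction on the order of creation, every pool member and every cut is a minorant of the corresponding value function of the reduced problem. The future cost of $z_1$ in that problem is $\mathbb E\sum_{t\ge2}h_t'(z_t)$. ∎

**Lemma 6** *For every $m\in\mathcal N$ and every integer $M\ge1$ there is a penalty problem with $Q_1>0$ that has the following property for every solver. If $m$ is tested fewer than $M$ times before iteration $k$, then $x^k$ is not optimal and $C_1^k\le(1-1/M)Q_1$. If $m$ is at stage $T$, then also $\varphi_s,\psi_s\le4M$ for all $s$.*

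**Proof.** Let $m$ be at stage $t$. Choose a scalar $z_1\in[0,M]$ at cost $\epsilon z_1$, where $\epsilon=3^{-M-1}p(m)$. Put $\xi_{si}=0$ if $s\le t$ and $i$ is the outcome of $m$ at stage $s$, and $\xi_{si}=M+i$ otherwise. The only penalties are at stage $t$, and they are
$$\ell_j(z)=3^{-j}(j-z),\qquad j=1,\dots,M.$$
They are all negative at every stage $t$ node other than $m$. The objective is therefore $\epsilon z_1+p(m)h_t(z_1)$, which is at least $\epsilon z_1+3\epsilon(M-z_1)$. Its unique minimizer is $z_1=M$, and $Q_1=\epsilon M$.

Suppose that the exposed penalties lie in $\{1,\dots,j\}$, where $0\le j<M$. Lemma 5 gives $\Theta_2(j)\le0$, so $C_1\le\epsilon j$. Since $\Theta_2\ge0$, the solver must choose $z_1\le j$. For such $z_1$, put $y=j+1-z_1\ge1$. For every integer $l\ge1$ we have $y+l<3^ly$, and so $\ell_{j+1+l}(z_1)<\ell_{j+1}(z_1)$ whenever $j+1+l\le M$. Thus a test of $m$ exposes no penalty beyond $j+1$, and an iteration that does not test $m$ exposes none. The first claim follows by induction on the number of tests.

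If $t=T$, then each $V_s$ and $\mathcal Q_s$ is a multiple of $h_T$ as a function of the scalar state. The function $h_T$ has at most $M$ breakpoints in $(0,\infty)$. So $[0,\infty)$ is covered by $2M+2\le4M$ cells, each a point or an open interval. ∎

**Remark 3.2:** Let $T=3$ and $q_2=q_3=2$. Draw $i_2^k$ by independent fair coin tosses, and put $\Omega_2^k=\{1,2\}$ and $\Omega_3^k=\{i_2^k\}$. Both FPSP and BPSP hold, but the node $(1,2)$ is never tested. For this node and $M=1$, Lemma 6 gives a problem on which $C_1^k=0<Q_1$ for all $k$ and no policy is optimal. With extreme-point duals every computed cut is zero, so our convention on initial cuts plays no part. This is a counterexample to [10, Theorem 5] as stated.

If an independent forward outcome is also drawn at stage 3, the scheme has the cut sampling and sample intersection properties recalled in [10, Section 4]. For DOASA, this answers negatively the question left open in [10, Remark 4.5].

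**Corollary 7** *Let $q_t\ge2$ for all $t$, and let $M\ge1$. For uniformly sampled SDDP, and for uniformly sampled CUPPS, there is a problem on which every solver satisfies*
$$\Lambda/16\le M/\tau_T\le\mathbb E\,U\le\Lambda.$$

**Proof.** Apply Lemma 6 to a node at stage $T$. Its $M$th test occurs after $M/\tau_T$ iterations on average, and every iteration up to and including that one is inexact. Since $N_t\ge2N_{t-1}$, we have $\sum_t1/\tau_t\le2/\tau_T$. Hence $\Lambda\le8M\sum_t1/\tau_t\le16M/\tau_T$. ∎

### 3.4 Necessary and sufficient sampling conditions

**Theorem 8** *Fix $T$, $q_2,\dots,q_T$ and a sampling scheme, and consider all problems of this shape satisfying (A1)–(A4).*

*(a) JSP holds if and only if, for every problem and every regular solver, almost surely all but finitely many iterations are exact.*

*(b) DSP holds if and only if, for every problem and every solver, almost surely some iteration is exact. In that case, almost surely, infinitely many iterations are exact and $C_1^k=Q_1$ for all large $k$.*

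*(c) PSP holds if and only if, for every problem and every solver, almost surely all but finitely many iterations are exact.*

*When a property fails, there is a counterexample with deterministic $B_{ti}$ and a solver returning only extreme points. In (a) and (b), with positive probability no policy is optimal and $\sup_kC_1^k<Q_1$. In (c), with positive probability infinitely many policies are not optimal.*

**Proof.** *Sufficiency.* By (3), $\sum_{k\text{ inexact}}\gamma_k$ is almost surely finite. Under DSP this forces infinitely many exact iterations. Under PSP it allows only finitely many inexact ones.

For (a), consider a run in which every node is tested infinitely often. By Lemma 2 and (R1), the cuts, pools and policy are eventually constant. If the iterations were then inexact, Lemma 3 would choose the same node in each of them. That node is eventually tested or reached, as required, which changes a pool or a set of cuts. This is a contradiction.

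*Necessity in (a).* If JSP fails, there are $m$ and $M$ such that, with positive probability, $m$ is tested fewer than $M$ times in all. Apply Lemma 6.

*A problem for (b) and (c).* Fix an integer $J\ge1$. The state has components $y_{mj}$ and $\zeta_m$, for $m\in\mathcal N$ and $j=1,\dots,J$. Stage 1 chooses $y$ at no cost, from a set specified below, and sets $\zeta=0$. The vector $y$ never changes. Outcome $i$ at stage $s$ adds 1 to $\zeta_m$ if $m$ is at stage $s$ or later and its outcome at stage $s$ is not $i$. At the stage of $m$ we impose the penalties
$$\ell_{mj}=y_{mj}-\eta-\zeta_m\quad(j=1,\dots,J),\qquad \eta=\frac1{2J|\mathcal N|}.$$
Among the nodes of that stage, $\zeta_m=0$ at $m$ and $\zeta_m\ge1$ elsewhere. For $0\le y\le1$, the expected cost of $y$ is therefore
$$\sum_m p(m)\big(\max_jy_{mj}-\eta\big)_+.\tag{4}$$

Let $e_{mj}$ denote a unit vector. We need two facts.

- An iteration with $y=e_{mj}$ can expose only the penalty $(m,j)$, and only if it tests $m$. All other penalties are negative at every state it examines.
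- While $(m,j)$ is unexposed, Lemma 5 gives $\Theta_2=0$ at $e_{mj}$. So $e_{mj}$ solves the approximate first-stage problem, with value 0.

Let $m_k$ be the first node with $\gamma_k(m_k)=\gamma_k$. It is $\mathcal F_{k-1}$-measurable. Call iteration $k$ a *hit* if it tests $m_k$. This event has conditional probability $\gamma_k$.

*Necessity in (b).* If DSP fails, Lévy's lemma shows that with positive probability there are finitely many hits. Choose $J\ge2$ so that with positive probability there are fewer than $J$. Let $y$ range over the unit simplex. Some component of $y$ is then at least $2\eta$, so $Q_1>0$ by (4). No vertex $e_{mj}$ is optimal, since $(e_{m1}+e_{m2})/2$ costs less.

If exactly $j-1<J$ hits have occurred before iteration $k$, let the solver choose $e_{m_kj}$. By the first fact and induction, every exposed penalty has second index less than $j$. By the second fact the choice is allowed, and $C_1^k=0$. After $J$ hits the solver may return any optimal extreme point. With positive probability this never happens, and then $C_1^k=0$ and $x^k$ is not optimal for every $k$.

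*Necessity in (c).* If PSP fails, then $\delta=\frac12\Pr[\liminf_k\gamma_k=0]$ is positive. Take $J=1$, and let $y$ range over $y\ge0$, $\sum_my_{m1}\le1$. Now $Q_1=0$. The point $y=0$ always solves the approximate first-stage problem and exposes nothing.

Put $k_0=0$, and let $k_l$ be the first $k>k_{l-1}$ with $\gamma_k\le2^{-l}\delta$, or $\infty$ if there is none. The event $\{k_l=k\}$ belongs to $\mathcal F_{k-1}$. At iteration $k=k_l$ the solver chooses $e_{m_k1}$, provided none of $k_1,\dots,k_{l-1}$ was a hit. At all other iterations it chooses $0$. The two facts show that these choices are allowed.

The probability that some $k_l$ is a hit is at most $\sum_l2^{-l}\delta=\delta$. All the $k_l$ are finite with probability at least $2\delta$. So with probability at least $\delta$ the solver chooses a unit vector infinitely often, and each such policy has positive cost by (4).

In all these examples the primal solutions after stage 1 are unique, and the dual solutions can be taken to be extreme points. ∎

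### 3.5 Single-reservoir problems

A *single-reservoir problem* has storage $s_t$ and release $u_t$ satisfying
$$s_t+u_t=a_{ti}s_{t-1}+\xi_{ti},\qquad 0\le s_t\le\bar s_t\le\infty,\qquad u_t\ge0.$$
Here $a_{ti}\in[0,1]$ is a random retention factor and $\xi_{ti}\ge0$ is a random inflow. At stage 1 the right-hand side is a given non-negative amount. The stage cost $g_t(u_t)$ is non-negative, convex and piecewise linear on $[0,\infty)$, with at most $M\ge1$ breakpoints. Splitting $u_t$ into segments gives a problem satisfying (A1)–(A4), in which only the right-hand side of the balance equation varies. We regard $V_t$ as a function of that scalar, and $\mathcal Q_t$ as a function of the storage.

**Theorem 9** *Let $q_t=q\ge2$ for all $t$, and let $N=q^{T-1}$. For every single-reservoir problem and every solver, uniformly sampled SDDP and CUPPS satisfy*
$$\mathbb E\,U\le8(M+1)(T-1)N.$$
*Conversely, for all $M$, $T$ and $q$ there are a single-reservoir problem and a solver for which uniformly sampled SDDP has, in expectation, at least $M(T-1)N$ iterations whose policy is not optimal.*

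**Proof.** *Upper bound.* Let $v_t$ be the number of breakpoints of $V_t$ in $(0,\infty)$, with $v_{T+1}=0$. Then $\mathcal Q_t$ has at most $qv_t$ breakpoints in $(0,\infty)$. The function $V_t$ is the infimal convolution of $g_t$ with the restriction of $\mathcal Q_{t+1}$ to $[0,\bar s_t]$. Each of its slopes is a slope of one of these two functions, so $v_t\le M+1+qv_{t+1}$. It follows that $v_t+1\le2(M+1)q^{T-t}$.

A function with $v$ breakpoints in $(0,\infty)$ needs at most $2(v+1)$ cells to cover $[0,\infty)$. Hence
$$\varphi_t\le4(M+1)q^{T-t},\qquad\psi_t\le4(M+1)q^{T-t+1}.$$
Both methods satisfy Theorem 4 with $\tau_t=q^{1-t}$ and $\sigma_t=q^{2-t}$. Each stage then contributes at most $8(M+1)N$ to $\Lambda$.

*Lower bound.* Put $K=2MN$ and $\nu_t=Mq^{T-t+1}$ for $t=2,\dots,T+1$. Define
$$H_\nu(s)=\sum_{l=0}^{\nu-1}(1-K^{-l}s)_+.$$
Take equally likely outcomes, no inflows, no storage limits and zero initial cuts. Let the initial amount of water be $K^{2MN}$, and put
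$$a_{ti}=K^{-(i-1)\nu_{t+1}},\qquad g_T=H_M,\qquad g_t=0\quad(t<T).$$
Since $\sum_iH_{\nu_{t+1}}(a_{ti}s)=H_{\nu_t}(s)$ and $H_\nu$ is non-increasing, backward induction gives $\mathcal Q_t=q^{-(T-t+1)}H_{\nu_t}$ on $[0,\infty)$.

We record three facts.

1. The product of the retention factors along any history is at least $K^{M-MN}$. So as long as nothing has been released, the storage exceeds $K^{MN}$, and every $\mathcal Q_t$ vanishes in a neighbourhood of it. In particular $Q_1=0$.
2. A cut computed at such a storage is identically zero. It is non-negative there, because the backward pass is full and $C_t\ge0$, and it is a minorant of $\mathcal Q_t$.
3. Every cut is non-increasing, being a minorant of a function that vanishes for large $s$. So releasing nothing is always optimal in the approximate problems at stages before $T$.

The solver works in phases $t=T,T-1,\dots,2$. In phase $t$ it fixes a node $n$ at stage $t-1$ and keeps a counter $j$, starting at 0. At $n$ it releases enough to leave the storage $s^{(j)}=K^j/2$. At all other nodes before stage $T$ it releases nothing. The counter increases after each iteration that reaches $n$, and the phase ends when it equals $\nu_t$.

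Write $L_j(s)=q^{-(T-t+1)}\sum_{l=j}^{\nu_t-1}(1-K^{-l}s)$ for $0\le j<\nu_t$. On $[0,\infty)$ the function $\mathcal Q_t$ is the maximum of zero and the $L_j$, and it equals $L_j$ near $s^{(j)}$. We claim that during phase $t$:

- $\Theta_{t+1}=\mathcal Q_{t+1}$ on $[0,\infty)$;
- the cuts at stage $t$ are $0,L_0,\dots,L_{j-1}$;
- all cuts at earlier stages are zero.

This holds at the start of phase $T$. Suppose it holds at some iteration. For $i<j$,
$$q^{T-t+1}L_i(s^{(j)})\le\nu_t-K^{-i}s^{(j)}\le\nu_t-K/2\le0.$$
So $\Theta_t(s^{(j)})=0$, and the choice at $n$ is optimal in the approximate problem. The other choices are optimal by fact 3. If $n$ is reached, then $C_t=V_t$ on $[0,\infty)$ makes the new cut equal to $\mathcal Q_t$ at $s^{(j)}$, so this cut is $L_j$. By fact 2, every other cut computed at stages up to $t$ is zero. At the end of the phase $\Theta_t=\mathcal Q_t$ on $[0,\infty)$, so the claim passes to the next phase.

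Every policy in phase $t$ has positive expected cost, because $\mathcal Q_t(s^{(j)})>0$. The node $n$ is reached with probability $q^{2-t}$, so the phase lasts $\nu_tq^{t-2}=MN$ iterations on average. There are $T-1$ phases. ∎

## 4 Discussion

The three sampling properties are distinct, and familiar schemes separate them. Suppose that the backward pass is full and that there are at least two forward scenarios.

| Forward sampling | JSP | DSP | PSP |
|---|---|---|---|
| Cyclic enumeration of the scenarios | yes | no | no |
| A fresh uniformly random ordering in each cycle | yes | yes | no |
| Independent draws from a fixed law with full support | yes | yes | yes |

In the first row $\gamma_k=0$ for all $k$. In the second, $\gamma_k=1/N_{T-1}$ at the start of each cycle and $\gamma_k=0$ at its end. The argument for the first row applies to every schedule fixed in advance. By Theorem 8(b), no such schedule guarantees convergence for all solvers, even for those that return only extreme points.

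**Remark 4.1:** Under JSP alone, (R2) cannot be dropped even when all primal solutions are unique. Let $T=3$, with two equally likely outcomes at stage 2 and one at stage 3. Stage 1 chooses $x\ge0$ with $x_1+x_2=1$. Stage 2 sets $z=x_i$ on outcome $i$, and stage 3 sets $u=z$ and pays $u$. Thus $Q_1=1/2$.

Fix $0<\lambda_1<\lambda_2<\cdots<1/2$, and take the initial cuts $\lambda_1x_1/2$ and $0$. Use full backward passes in the order $t=3,2$, with forward outcomes $1,2,1,2,\dots$. Suppose that $x_i=0$ for the forward outcome $i$ of iteration $k$, as is true for $k=1$.

At a zero right-hand side the multipliers are not unique. The solver may use slope $\lambda_{k+1}$ at stage 3, and then slope $\lambda_k$ for outcome $i$ at stage 2. The other outcome $i'$ gives slope $\lambda_{k+1}$. The resulting cut $(\lambda_kx_i+\lambda_{k+1}x_{i'})/2$ dominates all earlier cuts on the simplex. The next first-stage solution is therefore unique and has $x_{i'}=0$. The pattern repeats, and $C_1^k<1/4$ for all $k$.

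**Remark 4.2:** Cells cannot be replaced by linear pieces in Theorem 4. Consider a deterministic two-stage penalty problem with $z_1\in[0,M+1]^M$, no first-stage cost, and penalties $\ell_j(z)=(z^{(j)}-M)/2$, where $z^{(j)}$ is the $j$th coordinate. The future cost has $M+1$ pieces on the cube. Let the solver visit the non-zero vertices in order of decreasing support size, each time averaging the active penalties to form the cut. Every earlier cut is negative at the next vertex, so this order is allowed. It gives $2^M-1$ iterations whose policy is not optimal.

**Remark 4.3:** Our bounds concern exact optimality, and they complement those of [7]. Corollary 7 shows that a factor equal to the number of forward scenarios is unavoidable for uniformly sampled SDDP, even when the value functions have few cells. The bounds of [7] avoid this factor by allowing a positive error. In general $\Phi$ can be large, and Theorem 4 does not supply a stopping test. The lower bound in Theorem 9 uses ties and random retention factors, and it is proved for SDDP only. We do not know whether its factor $T$ is needed for CUPPS or under lexicographic tie-breaking.
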